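# Sparse PCA with Optimal Cost of Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private estimation of a $k$-dimensional principal subspace that is supported on $s$ out of $p$ coordinates, where $p$ may far exceed the sample size $n$. The closest existing guarantee needs $\tilde O(s^4)$ samples, treats only $k=1$, and assumes that the whole covariance matrix is sparse. We give a polynomial-time $(\varepsilon,\delta)$-private estimator for sub-Gaussian data that assumes only subspace sparsity and an eigengap $\gamma$. Its error is the non-private minimax rate plus $\tilde O(sk/(\gamma n\varepsilon))$, and we prove that this additional term is necessary up to logarithmic factors. For fixed $k$, error $\alpha$ is reached with $\tilde O(s^2/\gamma^2+s/(\gamma\alpha)^2+s/(\gamma\alpha\varepsilon))$ samples. The first term is the conjectured computational threshold without privacy. Our main tool is a strongly convex Fantope program. Its value certifies that a nonconvex estimator is unique, efficiently computable, and insensitive to any single observation.

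## 1 Introduction

Sparse Principal Component Analysis (PCA) estimates the projection $\Pi^*$ onto the top $k$ eigenvectors of a covariance matrix $\Sigma\in\mathbb R^{p\times p}$, assuming that at most $s$ rows of $\Pi^*$ are nonzero. Without privacy, the problem is well understood. The minimax Frobenius error is of order $\gamma^{-1}\sqrt{s(k+\log p)/n}$, where $\gamma$ is the eigengap [5, 22]. For fixed $k$ and $\gamma$, this rate is attained in polynomial time for general $\Sigma$ once $n\gtrsim s^2\log p$ [21, 24]. Reductions from planted clique indicate that efficient methods need about $s^2/\gamma^2$ samples [2, 3].

Much less is known under differential privacy. Private PCA without sparsity needs a sample size that grows linearly in $p$ [7, 10, 13]. Early private methods for sparse models [14, 23] assume observations of bounded Euclidean norm, which hides a polynomial dependence on $p$. Estimating a sparse $\Sigma$ first does not help, because that task has a privacy cost proportional to $\sqrt p$ [17, 27].

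The closest work is by Kumar, Pandey, Sarkar and Tian [17]. For $k=1$ and constant accuracy, gap and $\varepsilon$, they show that $\tilde O(s^4)$ samples suffice if the leading eigenvector and every row of $\Sigma$ are $s$-sparse. Xia, Zhang and Cai [25] obtain near-optimal private rates for sparse sliced inverse regression, and note that their tools extend to sparse PCA. Their method refines an initial estimate. For general $\Sigma$ the initial estimate is the difficult part, since the usual thresholding rules fail even without privacy [18]. Chen, Sridharan and Steurer [9] achieve a privacy cost linear in $s$ for the different problem of sparse mean estimation. These results leave open whether efficient private sparse PCA can be optimal at the non-private threshold $s^2$, for general $\Sigma$.

In this paper we show that it can. Let $\ell$ be a logarithmic factor, and suppose that $n\gtrsim \ell^5\big(s^2k^2/\gamma^2+sk/(\gamma\varepsilon)\big)$. Our estimator satisfies, with high probability,
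$$
\|\widehat\Pi-\Pi^*\|_F\le \frac{C}{\gamma}\sqrt{\frac{s(k+\log p)}{n}}+\frac{C\ell^4sk}{\gamma n\varepsilon}.
$$
The first term is optimal up to a constant, and the second up to logarithmic factors.

Our starting point is an idea of Gu, Wang and Liu [15]. They add a multiple of $\|\Pi\|_F^2$ to the Fantope relaxation of sparse PCA in order to offset a nonconvex penalty. This term, which also appears in [19], is constant on rank-$k$ projections. It therefore supplies curvature without moving the solution, provided that its weight does not exceed the eigengap.

We use this idea in reverse. If the quadratic term barely changes the optimal *value*, then the data must already supply that curvature. Optimal values have small sensitivity, so this can be tested privately. We prove that passing the test gives quadratic growth to a nonconvex problem on the set of projections, whatever the dataset. As in [15], we also remove bias by leaving large coordinates unpenalized. We do not rely on the theorems of [15].

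Several other ingredients are standard. These are propose-test-release [11], which was applied to the eigengap in [13], and stability through strong convexity [8, 16]. We also use $\ell_q$ regularizers with $q$ near one (see [1]), multi-stage relaxation of concave penalties [26], and fingerprinting arguments [4, 6].

Section 2 defines the estimator, Section 3 states its guarantees, and Section 4 explains how to compute it. Section 5 discusses limitations. The appendices contain the proofs.

**Notation.** For a matrix $X$, let $X_j$ be its $j$-th row and $X_J$ the rows indexed by $J$. We write $\|X\|_{2,1}=\sum_j\|X_j\|_2$, $\|X\|_{1,1}=\sum_{ij}|X_{ij}|$ and $\|X\|_{\infty}=\max_{ij}|X_{ij}|$. The spectral norm is $\|X\|_2$, and $[A,B]=AB-BA$. The Fantope is $\mathcal F^k=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=k\}$, and $\mathcal G^k\subset\mathcal F^k$ is the set of rank-$k$ orthogonal projections. Gradients are taken in the space of symmetric matrices. The letters $C,c$ denote universal constants that may change between lines.

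## 2 The Proposed Estimator

### 2.1 Problem Definition

Fix integers $1\le k\le s\le p$ with $k<p$, and parameters $\gamma,\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$. All of them are public.

**Definition 1** (Sparse Subspace Model). The class $\mathcal M(s,k,\gamma)$ consists of the distributions on $\mathbb R^p$ with the following properties.

- We have $\mathbb E e^{\langle u,x\rangle}\le e^{\|u\|_2^2/2}$ for all $u$.
- The covariance matrix $\Sigma$ satisfies $\lambda_k-\lambda_{k+1}\ge\gamma$.
- The set $S$ of nonzero rows of $\Pi^*=UU^\top$ has size at most $s$. Here $U=[u_1,\dots,u_k]$ holds the top $k$ eigenvectors.

Any other known sub-Gaussian scale reduces to this one by rescaling.

**Definition 2** (Differential Privacy [12]). Two datasets are neighbors if they differ in one observation. An estimator $\mathcal A$ is $(\varepsilon,\delta)$-private if $\mathbb P(\mathcal A(D)\in B)\le e^\varepsilon\mathbb P(\mathcal A(D')\in B)+\delta$ for all neighbors $D,D'\in(\mathbb R^p)^n$ and all events $B$.

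Let $\ell=\lceil4\log(10np/(\beta\delta))\rceil$. Except in the lower bound, we assume throughout that
$$
n\ge C_0\,\ell^5\Big(\frac{s^2k^2}{\gamma^2}+\frac{sk}{\gamma\varepsilon}\Big)\tag{1}
$$
for a large universal constant $C_0$. With $C_1$ the constant in Lemma 6, set
$$
\eta=\frac{\gamma}{3000\ell},\qquad \rho=12800\,sk\ell,\qquad \theta=3C_1\sqrt{\frac{k+\log(p/\beta)}{n}},
$$
$$
\mu_1=\frac{\eta}{200sk},\qquad \mu_t=\frac{\eta}{200s}\quad(t\ge2).
$$
We clip every coordinate of every observation to $[-\sqrt\ell,\sqrt\ell]$. From now on $x_1,\dots,x_n$ are the clipped observations, and $\widehat\Sigma=n^{-1}\sum_ix_ix_i^\top$.

### 2.2 A Nonconvex Estimator

To limit the influence of one observation, we pass its explained variance through a smooth version of $\min(t,L)$:
$$
\psi(t)=t\big(1+(t/L)^{\ell-1}\big)^{-1/(\ell-1)},\qquad L=3k\ell .
$$
Given a set $J$ of at most $s$ coordinates and $\mu\in\{\mu_1,\mu_2\}$, we penalize only the rows outside $J$:
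$$
\mathcal P(X)=\theta N(X)+\frac\mu2N(X)^2,\qquad N(X)=\sum_{j\notin J}\Big(\|X_j\|_2^2+\frac1{(np)^2}\Big)^{q/2},\qquad q=1+\frac1\ell .
$$
The estimator is
$$
\bar\Pi\in\operatorname*{argmin}_{\Pi\in\mathcal G^k}\Phi(\Pi),\qquad \Phi(X)=-\frac1n\sum_{i=1}^n\psi(x_i^\top Xx_i)+\mathcal P(X).\tag{2}
$$

The reason for working on the nonconvex set $\mathcal G^k$ is sensitivity. On the Fantope, one observation interacts with a perturbation $\Delta$ through $\|\Delta\|_{1,1}$. On $\mathcal G^k$, the loss $\psi$ reduces this to $\|\Delta\|_{2,1}$. For an $s\times s$ block this saves a factor of $\sqrt s$, which the optimal rate requires.

### 2.3 A Convex Certificate

Problem (2) need not be stable or tractable on an arbitrary dataset. We certify both properties through two convex programs:
$$
V=\max\Big\{\langle\widehat\Sigma,X\rangle+\frac\gamma2\big(k-\|X\|_F^2\big):X\in\mathcal F^k,\ \|X\|_{1,1}\le\rho\Big\},\tag{3}
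$$
$$
\Gamma=V+\min\big\{\Phi(X):X\in\mathcal F^k,\ \|X\|_{1,1}\le\rho/2\big\}.\tag{4}
$$
The score $\Gamma$ is small only if the quadratic term, the larger radius, the truncation $\psi$ and the penalty all have little effect on the optimal value.

### 2.4 The Private Estimator

Let $\sigma_t=\dfrac{200\ell^3}{n\varepsilon}\sqrt{\dfrac{k}{\gamma\mu_t}}$.

**Algorithm 1.** Start from $J_1=\emptyset$. For $t=1,\dots,\ell$, perform the following steps with $J=J_t$ and $\mu=\mu_t$.

1. Compute $\tilde\Gamma\in[\Gamma,\Gamma+1/n]$, and draw a Laplace variable $\xi$ of scale $8\rho\ell^2/(n\varepsilon)$.
2. If $\tilde\Gamma+\xi>\eta/2$ or $\tilde\Gamma>\eta$, abort and return a fixed element of $\mathcal G^k$.
3. Compute $\tilde\Pi\in\mathcal G^k$ with $\|\tilde\Pi-\bar\Pi\|_F\le1/n$.
4. If $t<\ell$, release $y_j=\|\tilde\Pi_j\|_2+\sigma_tg_j$ for $j=1,\dots,p$, where the $g_j$ are independent standard Gaussians. Let $J_{t+1}$ index the $s$ largest $y_j$.
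5. If $t=\ell$, release $\tilde\Pi_{J\times J}+\sigma_tG$, where $G$ is an $s\times s$ matrix of independent standard Gaussians. Symmetrize it and pad it with zeros to a $p\times p$ matrix $Y$. Return the projection $\widehat\Pi$ onto the top $k$ eigenvectors of $Y$.

Section 4 gives deterministic procedures for computing $\tilde\Gamma$ and $\tilde\Pi$.

## 3 Privacy and Statistical Properties of the Proposed Estimator

### 3.1 Stability and Privacy

Our first result makes no distributional assumption.

**Theorem 1** (Stability). *Suppose that a dataset has $\Gamma\le\eta$. Then (2) has a unique solution $\bar\Pi$. Moreover, every solution $\bar\Pi'$ of (2) on a neighboring dataset satisfies*
$$
\|\bar\Pi-\bar\Pi'\|_F\le\frac{80}{n}\sqrt{\frac{k\ell^3}{\gamma\mu}}.
$$

For $\mu=\mu_2$ the bound is $\tilde O(\sqrt{sk}/(\gamma n))$. This is the order of the effect of one typical observation on ordinary PCA in dimension $s$. The estimator is thus as stable as if the support were known.

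**Theorem 2** (Privacy). *Algorithm 1, including all of its releases, is $(\varepsilon,\delta)$-private. It runs in time polynomial in $n$ and $p$ on every dataset.*

### 3.2 Convergence Rate and Oracle Property

Define
$$
e_0=\frac1\gamma\sqrt{\frac{s(k+\log(p/\beta))}{n}},\qquad e_1=\frac{\ell^4sk}{\gamma n\varepsilon}.
$$

**Theorem 3** (Convergence Rate). *Let the observations be i.i.d. from a distribution in $\mathcal M(s,k,\gamma)$. With probability at least $1-\beta$, Algorithm 1 does not abort and*
$$
\|\widehat\Pi-\Pi^*\|_F\le C(e_0+e_1).
$$
*If in addition $|S|=s$ and $\min_{j\in S}\|\Pi_j^*\|_2>C(e_0+e_1)$, then on the same event $J_\ell=S$ and*
$$
\|\widehat\Pi-\Pi^*\|_F\le\frac C\gamma\sqrt{\frac{k(s+\log(1/\beta))}{n}}+Ce_1 .
$$

The first bound needs no condition on the magnitude of $\Pi^*$. It gives error $\alpha\le1$ with
$$
n=\tilde O\Big(\frac{s^2k^2}{\gamma^2}+\frac{sk}{\gamma^2\alpha^2}+\frac{sk}{\gamma\alpha\varepsilon}\Big).\tag{5}
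$$
In the setting of [17], this replaces $s^4$ by $s^2$, and it no longer requires $\Sigma$ to be sparse. The computational term $s^2$ is multiplied by neither $1/\alpha$ nor $1/\varepsilon$. By contrast, privately aggregating non-private estimates would spend about $s^2$ samples on each of at least $1/\varepsilon$ batches.

### 3.3 Optimality

**Theorem 4** (Lower Bound). *Let $s\ge2k$, $\gamma\le1/2$ and $\delta\le(32n)^{-2}$. Every $(\varepsilon,\delta)$-private estimator satisfies*
$$
\sup_{\mathcal M(s,k,\gamma)}\mathbb E\|\widehat\Pi-\Pi^*\|_F^2\ge c\min\Big\{k,\Big(\frac{sk}{\gamma n\varepsilon}\Big)^2\Big\}.
$$

Related lower bounds for dense private PCA appear in [7, 17]. We include a short proof in order to cover all $k$ and $\gamma$ with polynomially small $\delta$.

Suppose further that $s\le\sqrt p$ and that (1) holds. The non-private minimax risk is then at least $c\,s(k+\log p)/(\gamma^2n)$, already for Gaussian data with $\Sigma=(1-\gamma)I+\gamma\Pi^*$ [5, 22]. The squared error of our estimator never exceeds $2k$, so Theorem 3 with $\beta=1/n$ also bounds its risk. Hence the private minimax risk is
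$$
\tilde\Theta\Big(\frac{sk}{\gamma^2n}+\frac{s^2k^2}{\gamma^2n^2\varepsilon^2}\Big),
$$
and it is attained in polynomial time. For fixed $k$, the last two terms of (5) are therefore necessary for any estimator. The first is the planted clique barrier, which is present without privacy.

## 4 Optimization Algorithm

We count operations in real arithmetic. Programs (3) and (4) are convex, and their objectives have polynomially bounded gradients. Within the affine space $\operatorname{tr}X=k$, both feasible sets contain the Frobenius ball of radius $1/p$ around $(k/p)I$. The ellipsoid method therefore finds, in polynomial time, a number $\tilde V\in[V,V+1/(2n)]$ and a feasible $X$ that is $1/(2n)$-optimal in (4). We set $\tilde\Gamma=\tilde V+\Phi(X)$.

Step 3 is reached only if $V+\Phi(X)\le\eta$. We then run gradient descent on $\mathcal G^k$, starting from the projection $\Pi_0$ onto the top $k$ eigenvectors of $X$. Write
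$$
\operatorname{grad}\Phi(\Pi)=\Pi\,\nabla\Phi(\Pi)(I-\Pi)+(I-\Pi)\nabla\Phi(\Pi)\,\Pi ,\qquad \Lambda=20np^2\ell^2.
$$

**Algorithm 2.** Start from $\Pi=\Pi_0$, and repeat the following update $\lceil(12\Lambda/\gamma)\log(8n^2)\rceil$ times:
$$
\Omega\leftarrow[\Pi,\nabla\Phi(\Pi)],\qquad \Pi\leftarrow e^{\Omega/(3\Lambda)}\,\Pi\,e^{-\Omega/(3\Lambda)}.
$$

Appendix B shows that the last iterate is within $1/n$ of the global minimizer $\bar\Pi$.

## 5 Conclusion

A strongly convex Fantope program yields a private certificate for the curvature of a nonconvex sparse PCA problem. With it, we attained the private minimax rate in polynomial time for general covariance matrices, up to logarithmic factors.

Some limitations remain. The first term of (1) carries a factor $k^2$ that the non-private Fantope estimator does not need for consistency, so we claim that this threshold is tight only for fixed $k$. We have not optimized the constants, the logarithmic factors, or the magnitude condition in Theorem 3. The method needs $\delta>0$ and known bounds on $s$ and $\gamma$.

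## A Proof of Theorem 1

Put $\nu=2\eta/\rho=\mu_1/(32\ell)$. The definitions and (1) give, for $\mu\in\{\mu_1,\mu_2\}$,
$$
2\nu sk\le\eta,\qquad \nu\le\frac{\mu}{32\ell},\qquad \mu\le\frac\gamma s,\qquad \theta^2\le\frac{\mu\eta}{32}.\tag{6}
$$
Let $h(t)=t-\psi(t)$ and $\mathcal E(X)=n^{-1}\sum_ih(x_i^\top Xx_i)$, so that
$$
\Phi(X)=-\langle\widehat\Sigma,X\rangle+\mathcal E(X)+\mathcal P(X).
$$
The first two lemmas record the properties of the loss and the penalty.

**Lemma 1.** *On $[0,\infty)$, we have $0\le\psi\le L$, and $h$ is nonnegative, nondecreasing and convex. Moreover:*

*(a) $th'(t)\le\ell h(t)$, and hence $h(at)\le a^\ell h(t)$ for $a\ge1$.*

*(b) The map $r\mapsto\psi(r^2)$ is $2\sqrt L$-Lipschitz.*

*(c) $h(t)\le1/n$ for $t\le L/3$.*

*Proof.* The definition gives $0\le\psi(t)\le\min(t,L)$, and differentiation gives $\psi'(t)=(\psi(t)/t)^\ell$. The ratio $\psi(t)/t$ lies in $[0,1]$ and decreases, which proves the claims about $h$. Part (a) follows from $1-y^\ell\le\ell(1-y)$ with $y=\psi(t)/t$. For (b), the derivative is $2r(\psi(r^2)/r^2)^\ell\le2r(\psi(r^2)/r^2)^{1/2}\le2\sqrt L$. For (c), $h(t)\le t(t/L)^{\ell-1}\le L3^{-\ell}\le1/n$. ∎

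**Lemma 2.** *Let $X$ and $X+\Delta$ belong to $\mathcal F^k$, and let $K$ be symmetric. Then:*

*(a) $\|X_{J^c}\|_{2,1}\le\sqrt2N(X)$ and $N(X)\le2(\|X_{J^c}\|_{2,1}+1/n)$.*

*(b) $|\langle\nabla\mathcal P(X),K\rangle|\le2(\theta+\mu N(X))\|K_{J^c}\|_{2,1}$.*

*(c) $\mathcal P(X+\Delta)\ge\mathcal P(X)+\langle\nabla\mathcal P(X),\Delta\rangle+\frac{\mu}{4\ell}\|\Delta_{J^c}\|_{2,1}^2$.*

*Proof.* Let $r_j=(\|X_j\|_2^2+(np)^{-2})^{1/2}$, which lies in $[1/(np),\sqrt2]$. By the choice of $\ell$, we have $r_j^{q-1}\ge e^{-1/4}\ge1/\sqrt2$ and $qr_j^{q-1}\le2$. This gives (a).

As a function of $X_j$, the term $r_j^q$ has gradient $qr_j^{q-2}X_j$, of norm at most $2$. This gives (b).

The Hessian of $r_j^q$ has eigenvalues between $q(q-1)r_j^{q-2}$ and $qr_j^{q-2}$. By the Cauchy–Schwarz inequality, at every point of $\mathcal F^k$,
$$
\nabla^2\mathcal P[\Delta,\Delta]\ge\frac\mu\ell\Big(\sum_{j\notin J}r_j^q\Big)\Big(\sum_{j\notin J}r_j^{q-2}\|\Delta_j\|_2^2\Big)\ge\frac\mu\ell\Big(\sum_{j\notin J}r_j^{q-1}\|\Delta_j\|_2\Big)^2\ge\frac{\mu}{2\ell}\|\Delta_{J^c}\|_{2,1}^2 .
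$$
Integrating along the segment gives (c). ∎

Next we pass to the dual of (3). For symmetric $M$, define
$$
g(M)=\max_{X\in\mathcal F^k}\Big\{\langle M,X\rangle+\frac\gamma2(k-\|X\|_F^2)\Big\}.
$$
The infimum over symmetric $Z$ of $\rho\|Z\|_\infty-\langle Z,X\rangle$ is $0$ if $\|X\|_{1,1}\le\rho$, and $-\infty$ otherwise. Sion's minimax theorem therefore gives
$$
V=\min_M\big\{g(M)+\rho\|\widehat\Sigma-M\|_\infty\big\}.\tag{7}
$$
The minimum is attained because $g(M)\ge-k\|M\|_\infty$ and $\rho>k$. Fix a minimizer $M$, and set
$$
d(X)=g(M)-\langle M,X\rangle,\qquad H=d+\mathcal E+\mathcal P .
$$
The function $d$ is affine. By the definition of $g$,
$$
d(X)\ge\frac\gamma2(k-\|X\|_F^2)\ge0\qquad\text{for all }X\in\mathcal F^k.\tag{8}
$$

**Lemma 3.** *Let $X$ be feasible in (4) with $V+\Phi(X)\le\eta$, and let $\Pi_0$ project onto its top $k$ eigenvectors. Then $\|\widehat\Sigma-M\|_\infty\le\nu$. Every $\Pi\in\mathcal G^k$ with $\Phi(\Pi)\le\Phi(\Pi_0)$ satisfies $H(\Pi)\le10\eta$ and $\Phi(\Pi_0)-\Phi(\Pi)\le5\eta$.*

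*Proof.* By (7) and $\|X\|_{1,1}\le\rho/2$,
$$
\eta\ge V+\Phi(X)=H(X)+\rho\|\widehat\Sigma-M\|_\infty-\langle\widehat\Sigma-M,X\rangle\ge H(X)+\frac\rho2\|\widehat\Sigma-M\|_\infty .
$$
Hence $H(X)\le\eta$ and $\|\widehat\Sigma-M\|_\infty\le\nu$.

Let $\xi_1\ge\dots\ge\xi_p$ be the eigenvalues of $X$, and let $a=\sum_{i\le k}(1-\xi_i)=\sum_{i>k}\xi_i$. Then
$$
k-\|X\|_F^2=\sum_i\xi_i(1-\xi_i)\ge\xi_ka+(1-\xi_{k+1})a\ge a .
$$
So (8) gives $a\le2\eta/\gamma$, and thus $(1-a)^{-\ell}\le2$. Comparing eigenvalues shows that $X=(1-a)\Pi_0+aX'$ for some $X'\in\mathcal F^k$. We bound the three parts of $H(\Pi_0)$ in turn.

- Since $d$ is affine and nonnegative, $d(\Pi_0)\le d(X)/(1-a)$.
- Since $\Pi_0\preceq X/(1-a)$, Lemma 1(a) gives $\mathcal E(\Pi_0)\le(1-a)^{-\ell}\mathcal E(X)$.
- The matrices $\Pi_0$ and $X$ commute, so $\Pi_0^2\preceq X^2/(1-a)^2$. The diagonal entries give $\|(\Pi_0)_j\|_2\le\|X_j\|_2/(1-a)$, and hence $\mathcal P(\Pi_0)\le(1-a)^{-2q}\mathcal P(X)$.

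It follows that $H(\Pi_0)\le2\eta$.

Any $\Pi\in\mathcal G^k$ has $|\Pi_{ij}|\le\|\Pi_i\|_2\|\Pi_j\|_2$. Lemma 2(a) then gives $\|\Pi\|_{1,1}\le\|\Pi\|_{2,1}^2\le2sk+4N(\Pi)^2$. By (6), $|\langle\widehat\Sigma-M,\Pi\rangle|\le\eta+\mathcal P(\Pi)/2$. Since $\Phi(\Pi)+g(M)=H(\Pi)-\langle\widehat\Sigma-M,\Pi\rangle$, we obtain
$$
\tfrac12H(\Pi)-\eta\le\Phi(\Pi)+g(M)\le\tfrac32H(\Pi)+\eta .
$$
The upper bound gives $\Phi(\Pi_0)+g(M)\le4\eta$. Both remaining claims now follow from the lower bound. ∎

The following lemma converts the certificate into curvature.

**Lemma 4.** *In the setting of Lemma 3, let $\Pi,\Pi'\in\mathcal G^k$ with $\Phi(\Pi)\le\Phi(\Pi_0)$, and let $\Delta=\Pi'-\Pi$. Then*
$$
\Phi(\Pi')\ge\Phi(\Pi)+\langle\operatorname{grad}\Phi(\Pi),\Delta\rangle+\frac\gamma8\|\Delta\|_F^2+\frac{\mu}{8\ell}\|\Delta_{J^c}\|_{2,1}^2 .
$$

*Proof.* Write $f=\|\Delta\|_F$, $b=\|\Delta_{J^c}\|_{2,1}$ and $Q=I-\Pi$. Note that $\|\Delta\|_{2,1}\le\sqrt sf+b$. Decompose $\Delta=(\Pi\Delta Q+Q\Delta\Pi)+K$, where
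$$
K=K_+-K_-,\qquad K_+=Q\Pi'Q=\Delta\Pi'\Delta,\qquad K_-=\Pi(I-\Pi')\Pi=\Delta(I-\Pi')\Delta .
$$
Both $K_\pm$ are positive semidefinite with trace $k-\langle\Pi,\Pi'\rangle=f^2/2$. Also $K=\Delta(2\Pi'-I)\Delta$, and $2\Pi'-I$ is orthogonal. Hence
$$
\|K\|_{1,1}\le\|\Delta\|_{2,1}^2\le2sf^2+2b^2,\qquad \|K_{J^c}\|_{2,1}\le bf .
$$
Convexity of $\mathcal E$ and Lemma 2(c) give
$$
\Phi(\Pi')-\Phi(\Pi)-\langle\operatorname{grad}\Phi(\Pi),\Delta\rangle\ge\frac{\mu b^2}{4\ell}\underbrace{-\langle M,K\rangle}_{\rm(i)}\underbrace{-\langle\widehat\Sigma-M,K\rangle}_{\rm(ii)}+\underbrace{\langle\nabla\mathcal E(\Pi),K\rangle}_{\rm(iii)}+\underbrace{\langle\nabla\mathcal P(\Pi),K\rangle}_{\rm(iv)} .
$$
By Lemma 3, each of $d(\Pi)$, $\mathcal E(\Pi)$ and $\mathcal P(\Pi)$ is at most $10\eta$.

*Term (i).* Take unit vectors $u$ in the range of $\Pi$ and $v$ in the range of $Q$. The matrix $\Pi+(vv^\top-uu^\top)/2$ lies in $\mathcal F^k$ and has squared Frobenius norm $k-1/2$. Applying (8) to it gives $u^\top Mu-v^\top Mv\ge\gamma/2-2d(\Pi)$. The matrices $K_-$ and $K_+$ are supported on these two ranges and have trace $f^2/2$. Therefore (i) $\ge(\gamma/4-10\eta)f^2$.

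*Term (ii).* By Lemma 3 and (6), its absolute value is at most $\nu(2sf^2+2b^2)\le\eta f^2+\mu b^2/(16\ell)$.

*Term (iii).* We have $\nabla\mathcal E(\Pi)\succeq0$ and $K\succeq-K_-\succeq-(f^2/2)\Pi$. With $t_i=x_i^\top\Pi x_i$, Lemma 1(a) gives
$$
{\rm(iii)}\ge-\frac{f^2}{2n}\sum_it_ih'(t_i)\ge-\frac\ell2\mathcal E(\Pi)f^2\ge-5\ell\eta f^2 .
$$

*Term (iv).* We have $(\theta+\mu N(\Pi))^2=\theta^2+2\mu\mathcal P(\Pi)\le21\mu\eta$. By Lemma 2(b), the absolute value of (iv) is at most
$$
2\sqrt{21\mu\eta}\,bf\le\frac{\mu b^2}{16\ell}+336\ell\eta f^2 .
$$

In the sum, the coefficient of $b^2$ is at least $\mu/(8\ell)$. The coefficient of $f^2$ is at least $\gamma/4-352\ell\eta\ge\gamma/8$. ∎

*Proof of Theorem 1.* Apply Lemma 4 with $X$ optimal in (4) and $\Pi=\bar\Pi$. The matrix $\operatorname{grad}\Phi(\bar\Pi)$ is the projection of the gradient onto the tangent space of $\mathcal G^k$, so it vanishes at a minimizer. This proves uniqueness.

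Let $\Phi'$ be the objective on the neighboring dataset. Put $\Delta=\bar\Pi'-\bar\Pi$, define $f$ and $b$ as above, and let $A^2=\gamma f^2+\mu b^2/\ell$. For any clipped observation $x$, Lemma 1(b) gives
$$
\big|\psi(\|\bar\Pi'x\|_2^2)-\psi(\|\bar\Pi x\|_2^2)\big|\le2\sqrt L\,\|\Delta x\|_2\le2\sqrt{L\ell}\,\|\Delta\|_{2,1}.
$$
The difference $\Phi-\Phi'$ consists of two such terms, each divided by $n$. Since $\Phi'(\bar\Pi')\le\Phi'(\bar\Pi)$,
$$
\frac{A^2}{8}\le\Phi(\bar\Pi')-\Phi(\bar\Pi)\le(\Phi-\Phi')(\bar\Pi')-(\Phi-\Phi')(\bar\Pi)\le\frac{4\sqrt{L\ell}}{n}(\sqrt sf+b).
$$
By the Cauchy–Schwarz inequality and (6), $\sqrt sf+b\le A\sqrt{s/\gamma+\ell/\mu}\le A\sqrt{2\ell/\mu}$. Hence
$$
f\le\frac{A}{\sqrt\gamma}\le\frac{32\sqrt6}{n}\sqrt{\frac{k\ell^3}{\gamma\mu}},
$$
and $32\sqrt6<80$. ∎

## B Proof of Theorem 2

**Running time.** It remains to analyze Algorithm 2. We have $|\psi'|\le1$, $|\psi''|\le\ell/L\le1$ and $\|x_i\|_2^2\le p\ell$. On $\mathcal F^k$, the proof of Lemma 2 gives $N\le2p$, $\|\nabla N\|_F\le2\sqrt p$ and $\|\nabla^2N\|\le2np$. Since $\theta,\mu\le1$, both $\|\nabla\Phi\|_F$ and the operator norm of $\nabla^2\Phi$ are at most $\Lambda$.

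Let $\omega=\|\operatorname{grad}\Phi(\Pi)\|_F=\|\Omega\|_F$. The curve $\tau\mapsto e^{\tau\Omega}\Pi e^{-\tau\Omega}$ stays in $\mathcal G^k$ and has initial velocity $-\operatorname{grad}\Phi(\Pi)$. Its speed is $\omega$, and its acceleration has norm at most $2\omega^2$. The second derivative of $\Phi$ along the curve is thus at most $3\Lambda\omega^2$. Consequently, one step decreases $\Phi$ by at least $\omega^2/(6\Lambda)$.

In particular, Lemma 4 applies at every iterate. With $\Pi'=\bar\Pi$, it gives
$$
\Phi(\Pi)-\Phi(\bar\Pi)\le\max_{f\ge0}\Big(\omega f-\frac\gamma8f^2\Big)=\frac{2\omega^2}{\gamma}.
$$
Each step therefore multiplies the optimality gap by at most $1-\gamma/(12\Lambda)$. The initial gap is at most $5\eta\le\gamma$, so the final gap is at most $\gamma/(8n^2)$. Lemma 4 at $\bar\Pi$ then yields $\|\tilde\Pi-\bar\Pi\|_F\le1/n$. The number of steps is polynomial because $1/\gamma\le n$.

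**Privacy.** Fix a round $t$, a set $J$, and neighbors $D,D'$. Their matrices $\widehat\Sigma$ differ by at most $2\ell/n$ entrywise, and their objectives $\Phi$ differ by at most $L/n$. So $\tilde\Gamma$ changes by at most $(2\rho\ell+L+1)/n\le4\rho\ell/n$. Condition (1) implies $n\ge64\rho\ell^3/(\eta\varepsilon)$, and hence
$$
\frac{4\rho\ell}{n}\le\frac\eta4,\qquad \mathbb P(|\xi|>\eta/8)\le e^{-\ell}\le\frac\delta\ell .\tag{9}
$$

First suppose that $\tilde\Gamma>\eta$ on one of the datasets. Then $\tilde\Gamma>3\eta/4$ on both, and both runs abort with probability at least $1-\delta/\ell$. The two output distributions of the round are within $\delta/\ell$ in total variation.

Otherwise, $\tilde\Gamma\le\eta$ on both datasets. The decision to abort then depends only on $\tilde\Gamma+\xi$, which is a Laplace mechanism with parameter $\varepsilon/(2\ell)$. By Theorem 1, the two matrices $\tilde\Pi$ are within
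$$
\kappa=\frac{100}{n}\sqrt{\frac{k\ell^3}{\gamma\mu_t}}
$$
in Frobenius norm. The same bound holds for their vectors of row norms and for their $J\times J$ blocks.

Gaussian noise of standard deviation at least $\kappa\sqrt{2\log(1.25/\delta_0)}/\varepsilon_0$ gives $(\varepsilon_0,\delta_0)$-privacy when $\varepsilon_0<1$ [12, Theorem A.1]. Here $\sigma_t=2\ell^{3/2}\kappa/\varepsilon$ and $2\log(1.25\ell/\delta)<\ell$. We may therefore take $\varepsilon_0=\varepsilon/(2\ell)$ and $\delta_0=\delta/\ell$.

In both cases the round is $(\varepsilon/\ell,\delta/\ell)$-private, for every $J$. Adaptive composition over the $\ell$ rounds [12, Theorem B.1] completes the proof. ∎

## C Proof of Theorem 3

The first lemma is a form of the curvature bound in [21]. It shows that the quadratic term in (3) has no effect at the population level.

**Lemma 5.** *For $X\in\mathcal F^k$, we have $\langle\Sigma,\Pi^*-X\rangle\ge\frac\gamma2\big(\|X-\Pi^*\|_F^2+k-\|X\|_F^2\big)$. In particular, $g(\Sigma)=\langle\Sigma,\Pi^*\rangle$.*

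*Proof.* We have
$$
\langle\Sigma,\Pi^*-X\rangle=\langle\Sigma\Pi^*,I-X\rangle-\langle\Sigma(I-\Pi^*),X\rangle\ge(\lambda_k-\lambda_{k+1})(k-\langle\Pi^*,X\rangle).
$$
Finally, $2(k-\langle\Pi^*,X\rangle)=\|X-\Pi^*\|_F^2+k-\|X\|_F^2$. ∎

**Lemma 6.** *Let $W=\widehat\Sigma-\Sigma$. There is a universal constant $C_1$ such that, with probability at least $1-\beta/2$, no coordinate is clipped, $\max_i\|U^\top x_i\|_2^2\le L/3$, and*
$$
\|W\|_\infty\le C_1\sqrt{\frac\ell n},\qquad \max_j\|(WU)_j\|_2\le\frac\theta3,\qquad \|W_{S\times S}\|_2\le C_1\sqrt{\frac{s+\log(1/\beta)}{n}}.
$$

*Proof.* We argue with the unclipped sample. Each coordinate of $x_i$, and each $\langle u_a,x_i\rangle$, exceeds $\sqrt\ell$ in absolute value with probability at most $2e^{-\ell/2}$. A union bound gives the first two claims.

For fixed unit vectors $u,v$ and $0<t\le n$, Bernstein's inequality gives $\mathbb P(|u^\top Wv|>C\sqrt{t/n})\le2e^{-t}$ [20, Lemma 2.7.7 and Corollary 2.8.3]. The three displayed bounds follow from union bounds. The first is over pairs of coordinate vectors. The second is over coordinate vectors and a $1/2$-net of size $5^k$ of the unit sphere in the range of $U$. The third is over a $1/4$-net of size at most $9^s$ of the unit sphere in $\mathbb R^S$. ∎

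*Proof of Theorem 3.* We work on the event of Lemma 6. We also assume that $|\xi|\le\eta/8$ and $\max_j|g_j|\le\sqrt\ell$ in every round, and that $\|G\|_2\le2\sqrt s+\sqrt\ell$. By (9) and Gaussian tail bounds, these further events fail with probability at most $\ell e^{-\ell}+(2p\ell+1)e^{-\ell/2}\le\beta/2$.

The rest of the argument is deterministic. By (1) and Lemma 1(c),
$$
\|W\|_\infty\le\frac{\eta}{64\rho}\le\nu,\qquad \mathcal E(\Pi^*)\le\frac1n\le\frac\eta{64}.
$$
Let $z_t=\|\Pi^*_{J_t^c}\|_F$ measure the part of $\Pi^*$ that $J_t$ misses, so $z_1=\sqrt k$. Consider a round $t$ with $t=1$ or $z_t\le1$.

*Step 1: the test passes.* By Lemma 2(a),
$$
N(\Pi^*)\le2(\sqrt s\,z_t+1/n).\tag{10}
$$
In either case, the choice of $\mu_t$ gives $\mu_tN(\Pi^*)^2\le16\eta/200$. With (6), this yields
$$
\mathcal P(\Pi^*)\le\frac{\theta^2}{2\mu_t}+\mu_tN(\Pi^*)^2\le\frac\eta{10}.\tag{11}
$$
Take $M=\Sigma$ in (7) and $X=\Pi^*$ in (4). The latter is feasible because $\|\Pi^*\|_{1,1}\le s\sqrt k$. Lemma 5 gives
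$$
\tilde\Gamma\le2\rho\|W\|_\infty+\mathcal E(\Pi^*)+\mathcal P(\Pi^*)+\frac1n\le\frac\eta4 .
$$
So the round does not abort.

*Step 2: the error of $\bar\Pi$.* Let $\Delta=\bar\Pi-\Pi^*$, $f=\|\Delta\|_F$, $b=\|\Delta_{J^c}\|_{2,1}$ and $w=\|(WU)_J\|_F\le\theta\sqrt s$. From $\Phi(\bar\Pi)\le\Phi(\Pi^*)$, $\mathcal E\ge0$ and Lemma 5,
$$
\frac\gamma2f^2+\mathcal P(\bar\Pi)\le\langle W,\Delta\rangle+\frac1n+\mathcal P(\Pi^*).
$$
The identity $\bar\Pi^2=\bar\Pi$ gives $\Delta=\Pi^*\Delta+\Delta\Pi^*+\Delta^2$. Therefore
$$
\langle W,\Delta\rangle=2\langle W\Pi^*,\Delta\rangle+\langle W,\Delta^2\rangle\le2wf+\frac{2\theta}{3}b+\nu(2sf^2+2b^2).
$$
Lemma 2(a) gives $b\le\sqrt2(N(\bar\Pi)+N(\Pi^*))$. By (6), it follows that $2\theta b/3+2\nu b^2\le\mathcal P(\bar\Pi)+\mathcal P(\Pi^*)$, and also $2\nu s\le\gamma/4$. Thus $\gamma f^2/4\le2wf+1/n+2\mathcal P(\Pi^*)$, which implies
$$
f^2\le\frac{64w^2}{\gamma^2}+\frac8{\gamma n}+\frac{16\mathcal P(\Pi^*)}{\gamma}.\tag{12}
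$$
By (11), the last term is at most $1/100$. By (10), it is also at most
$$
\frac{32\theta\sqrt s\,z_t}{\gamma}+\frac{64\mu_tsz_t^2}{\gamma}+\frac C{\gamma n}\le\frac{z_t^2}{100}+Ce_0^2 .
$$
Adding the optimization error $1/n$, we obtain
$$
\|\tilde\Pi-\Pi^*\|_F\le\frac{\min(z_t,1)}{10}+Ce_0.\tag{13}
$$

*Step 3: selection.* Let $t<\ell$ and $v_j=\|\Pi_j^*\|_2$. Since $|S|\le s=|J_{t+1}|$, we can match each $j\in S\setminus J_{t+1}$ with a distinct $j'\in J_{t+1}\setminus S$. For such a pair, $y_j\le y_{j'}$ and $v_{j'}=0$. Hence $v_j\le|y_j-v_j|+|y_{j'}-v_{j'}|$. At most $2s$ indices are involved, so summing squares gives
$$
z_{t+1}\le\sqrt2\big(\|\tilde\Pi-\Pi^*\|_F+\sigma_t\sqrt{2s\ell}\big).
$$
By definition, $\sigma_t\sqrt{s\ell}\le\sigma_1\sqrt{s\ell}=\sigma_2\sqrt{sk\ell}\le Ce_1$. Together with (13), this gives
$$
z_{t+1}\le\frac{\min(z_t,1)}{7}+C(e_0+e_1).
$$
For $C_0$ large, the right side is at most $1$. By induction, Steps 1 and 2 apply in every round. Iterating the recursion gives
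$$
z_\ell\le7^{-(\ell-1)}+C(e_0+e_1)\le C(e_0+e_1).
$$

*Step 4: the final release.* The output maximizes $\langle Y,\cdot\rangle$ over $\mathcal G^k$. Hence
$$
\tfrac12\|\widehat\Pi-\Pi^*\|_F^2=\langle\Pi^*,\Pi^*-\widehat\Pi\rangle\le\langle Y-\Pi^*,\widehat\Pi-\Pi^*\rangle .
$$
The noiseless part of $Y$ is within $\|\tilde\Pi-\Pi^*\|_F+\sqrt2z_\ell$ of $\Pi^*$ in Frobenius norm. The noise has spectral norm at most $3\sigma_2\sqrt{s\ell}$, and $\widehat\Pi-\Pi^*$ has rank at most $2k$. Therefore
$$
\|\widehat\Pi-\Pi^*\|_F\le2\|\tilde\Pi-\Pi^*\|_F+2\sqrt2z_\ell+6\sigma_2\sqrt{2sk\ell}\le C(e_0+e_1).\tag{14}
$$

Finally, under the magnitude condition, $z_\ell$ is smaller than every nonzero row norm of $\Pi^*$. So $z_\ell=0$ and $J_\ell=S$. In the last round, (10) then gives $\mathcal P(\Pi^*)\le C/n$, and $w\le\sqrt k\|W_{S\times S}\|_2$. Substituting these bounds into (12) and then (14) proves the second claim. ∎

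## D Proof of Theorem 4

We apply the score attack [6] on the set of projections. Draw $\Pi$ uniformly among the rank-$k$ projections supported on the first $s$ coordinates, and let $x_i\sim\mathcal N(0,(1-\gamma)I+\gamma\Pi)$. Each of these distributions belongs to $\mathcal M(s,k,\gamma)$.

The other coordinates can be simulated without the data, so we work in $\mathbb R^s$. Replace the estimator by the nearest rank-$k$ projection $P$ on $\mathbb R^s$. This preserves privacy and at most doubles the error. We may take $\delta=(32n)^{-2}$. Let $\alpha^2=\mathbb E\|P-\Pi\|_F^2$. If $\alpha^2>k/2$ there is nothing to prove, so assume that $\mathbb E\langle P,\Pi\rangle=k-\alpha^2/2\ge3k/4$.

Put $Q=I-\Pi$, $\gamma'=\gamma/(1-\gamma)\le2\gamma$ and $Z_i=x_i^\top QP\Pi x_i$. The density of $x_i$ depends on $\Pi$ only through the factor $\exp(\gamma'x_i^\top\Pi x_i/2)$.

For $a<b$, let $\Omega$ have entries $\Omega_{ab}=1$, $\Omega_{ba}=-1$ and zeros elsewhere. The projection $\Pi_\tau=e^{\tau\Omega}\Pi e^{-\tau\Omega}$ has the same law as $\Pi$. So $\mathbb E\langle P,[\Omega,\Pi_\tau]\rangle$ does not depend on $\tau$ when the data are drawn under $\Pi_\tau$. The integrand is bounded and the densities are Gaussian, so we may differentiate at $\tau=0$:
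$$
\mathbb E\langle P,[\Omega,[\Omega,\Pi]]\rangle+\frac{\gamma'}2\sum_i\mathbb E\,\langle P,[\Omega,\Pi]\rangle\langle x_ix_i^\top,[\Omega,\Pi]\rangle=0 .
$$

We now sum over $a<b$. Since $\sum\Omega^2=-(s-1)I$ and $\sum\Omega\Pi\Omega=\Pi-kI$, we have $\sum[\Omega,[\Omega,\Pi]]=-2(s\Pi-kI)$. For symmetric $B$, we have $\langle B,[\Omega,\Pi]\rangle=2[B,\Pi]_{ab}$. The products in the second term therefore sum to $2\langle[P,\Pi],[x_ix_i^\top,\Pi]\rangle=4Z_i$. As $s\ge2k$, it follows that
$$
\gamma'\sum_i\mathbb EZ_i=s\,\mathbb E\langle P,\Pi\rangle-k^2\ge\frac{sk}4.\tag{15}
$$

Privacy bounds each term from above. Let $P'$ be the output after $x_i$ is replaced by an independent copy, and let $Z_i'=x_i^\top QP'\Pi x_i$. Given $\Pi$, the variables $P'$, $Qx_i$ and $\Pi x_i$ are independent. Hence $\mathbb EZ_i'=0$ and
$$
\mathbb EZ_i'^2\le\mathbb E\|Q(P'-\Pi)\Pi\|_F^2\le\alpha^2 .
$$
Both $|Z_i|$ and $|Z_i'|$ are at most $\|Qx_i\|_2\|\Pi x_i\|_2$, whose second moment is at most $sk$. For every $t>0$, privacy gives
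$$
\mathbb P(Z_i>t)\le e^\varepsilon\mathbb P(Z_i'>t)+\delta,\qquad \mathbb P(Z_i<-t)\ge e^{-\varepsilon}\mathbb P(Z_i'<-t)-\delta .
$$
Integrate these inequalities over $t\in[0,T]$. Truncating either variable to $[-T,T]$ changes its mean by at most $sk/T$. With $T=\sqrt{sk/\delta}$, we obtain
$$
\mathbb EZ_i\le(e^\varepsilon-1)\mathbb E|Z_i'|+2\delta T+\frac{2sk}T\le2\varepsilon\alpha+4\sqrt{\delta sk}.
$$
Substituting into (15) and using $\gamma\le1/2$ gives
$$
\frac{sk}4\le4\gamma n\varepsilon\alpha+8\gamma n\sqrt{\delta sk}\le4\gamma n\varepsilon\alpha+\frac{sk}8 .
$$
Hence $\alpha\ge sk/(32\gamma n\varepsilon)$. The worst-case risk is at least the average risk, which proves the theorem. ∎
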